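# Determinizing Active Integrity Constraints under the Grounded Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active integrity constraints specify which actions may be used to repair a database, but they often leave several grounded repairs to choose from. We ask whether this choice can be written into the constraints. A *determinization* of a set of constraints is a set over the same atoms that keeps exactly one grounded repair of every database that has any, and introduces no new ones.

We show that determinizations need not exist. Deciding their existence for propositional constraints is NEXP-complete, even if every database has between one and six grounded repairs. They always exist if the constraints merely protect some atoms from change and have no other preferences. For such constraints we prove a dichotomy: for every restriction on the numbers of positive and negative literals in rule bodies, either polynomial size suffices, or some sets of size $n$ require $n^{\Omega(\log n)}$ rules. Horn constraints with unbounded bodies can require $2^{\Omega(n)}$ rules. We also give three first-order rules that can be determinized over each finite domain, but not by any one finite set of first-order rules. All our size lower bounds use protected atoms.

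**Keywords:** active integrity constraints, grounded repairs, determinization, lower bounds

## 1 Introduction

An active integrity constraint (AIC) describes a forbidden state of a database, together with the actions that may be used to leave that state [8]. A semantics for AICs says which repairs respect these instructions. Cruz-Filipe [7] proposed the semantics of *grounded repairs*, which applies the grounded fixpoints of Bogaerts, Vennekens and Denecker [4] to an operator induced by the constraints.

A database may have several grounded repairs, and the usual view, recalled in [7], is that the final choice is left to a person. But AICs are themselves a language for expressing preferences among repairs. It is therefore natural to ask whether their designer can make all the choices in advance: can a set of AICs be rewritten so that, whatever the database, exactly one of its grounded repairs remains? We allow arbitrary new rules and arbitrary ways of breaking ties, but no new atoms. We call the result a *determinization*.

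In this paper we identify two obstacles. The first is that the choices for different databases are not independent, so a determinization may not exist. We prove that deciding whether it does is NEXP-complete for propositional AICs (Theorem 7). By comparison, the existence of a grounded repair for one database is $\Sigma_2^P$-complete [7].

The second obstacle is size. It already arises for *neutral* sets of AICs, which protect some atoms from change and allow every action on the others. These can always be determinized. We classify all restrictions on the numbers of positive and negative literals per body according to whether polynomial size suffices (Theorem 12). Up to duality and unit constraints, it does in exactly three cases: binary constraints, denial constraints, and bounded denial constraints combined with implications between atoms.

In every other case there is a lower bound of $n^{\Omega(\log n)}$. For Horn constraints with four literals per body we obtain $2^{n^{\Omega(1)}}$, and with unbounded bodies $2^{\Omega(n)}$ (Theorem 15). We also show that neutral first-order AICs need not have a first-order determinization, even with arbitrary built-in predicates (Corollary 17). These lower bounds all use protected atoms; the case where every atom is updatable remains open.

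**Related work.** Founded and justified repairs were introduced in [5, 6], and further fixpoint semantics in [3]. For the closely related formalism of revision programs, Marek and Truszczyński [11] showed that safe and stratified programs give every database a unique justified revision. These are sufficient conditions on a given program, whereas we ask whether a suitable program exists and how large it must be.

For prioritized databases, Staworko, Chomicki and Marcinkowski [16] showed that a total priority selects a unique optimal repair under denial constraints. Kimelfeld, Livshits and Peterfreund [10] studied the complexity of testing uniqueness for a given database and priority.

The closest work is that of Bienvenu and Bourgaux [2]. They extend uniqueness under total priorities to universal constraints, and they translate a prioritized database into AICs, one per conflict, whose grounded repairs are the Pareto-optimal repairs. Our upper bound (Lemma 10) adapts their construction. They also use a reachability constraint, like that of Theorem 16, to show that conflicts can be arbitrarily large. Our lower bounds apply to every determinization, whether or not it comes from priorities, and they do not follow from the number or size of conflicts (Example 18).

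If each atom is seen as an agent who prefers its current value, the coherence condition of §3 is Maskin monotonicity. The elementary Lemma 5 is then close in spirit to the characterization of local priority mechanisms by Root and Ahn [15]. Our proof of Theorem 16 borrows three tools from Boolean complexity: random restrictions [9], the generalized addressing function [1], and the satisfiability coding lemma [13].

## 2 Preliminaries

This section fixes notation and recalls the results that we need.

**Active integrity constraints.** Let $\mathit{At}$ be a finite set of atoms. A *database* is a subset of $\mathit{At}$, and a *term* is a set of literals without a complementary pair, read as a conjunction. An AIC is a rule
$$\ell_1,\dots,\ell_n\supset\alpha_1\mid\dots\mid\alpha_k\qquad(k\ge1)$$
whose body $\ell_1,\dots,\ell_n$ is a term. Each action in the head is either $-a$ with $a$ in the body, or $+a$ with $\neg a$ in the body. The *size* of a set of AICs is its total number of literals and actions. A rule is a *denial* if its body has no negative literal, and *Horn* if it has at most one. A first-order rule stands for its ground instances over a finite domain.

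A rule is *applicable* at $x$ if $x$ satisfies its body. Every action of such a rule changes $x$, so it is enough to record the atoms involved. For a set $\eta$ of AICs, let $H_\eta(x)$ be the set of atoms in the heads of the rules applicable at $x$. We call $x$ *consistent* if $H_\eta(x)=\emptyset$.

**Grounded repairs.** We identify a repair with the database that it produces. Write $\triangle$ for symmetric difference, and let
$$[x,y]=\{z\mid x\cap y\subseteq z\subseteq x\cup y\}.$$
Then $y$ is a *repair* of $x$ if it is the only consistent database in $[x,y]$.

In [7], a set $\mathcal U$ of actions is a grounded repair if it is a fixpoint of the operator $\mathcal T$ that performs all applicable actions, and $\mathcal T(\mathcal V)$ meets $\mathcal U\setminus\mathcal V$ for each $\mathcal V\subsetneq\mathcal U$. Splitting a rule into rules with one action each does not affect this notion [7, §5]. In our notation, the set $G_\eta(x)$ of grounded repairs of $x$ is thus given by
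$$y\in G_\eta(x)\iff H_\eta(y)=\emptyset\ \text{ and }\ H_\eta(z)\cap(z\triangle y)\ne\emptyset\ \text{ for all }z\in[x,y]\setminus\{y\}.\tag{1}$$
If $y\in G_\eta(x)$, three properties follow directly from (1).

- **(G1)** $y$ is a repair of $x$.
- **(G2)** $y\in G_\eta(z)$ for every $z\in[x,y]$.
- **(G3)** $a\in H_\eta(y\triangle\{a\})$ for every $a\in x\triangle y$.

**Disjunctive normal forms.** Given an assignment that falsifies a DNF $\varphi$, call a variable *critical* if flipping it makes $\varphi$ true. We use the following form of the satisfiability coding lemma of Paturi, Pudlák and Zane.

**Lemma 1** ([13])**.** *Let $\varphi$ be a DNF in $N$ variables whose terms have at most $m\ge1$ literals. At most $2^{N-\lambda/m}$ falsifying assignments have $\lambda$ or more critical variables.*

## 3 Existence of Determinizations

We now define the central notion of this paper, and study when it can be achieved.

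**Definition 2.** A set $\eta'$ of AICs over $\mathit{At}$ is a *determinization* of $\eta$ if, for every database $x$, we have $G_{\eta'}(x)\subseteq G_\eta(x)$, and $G_{\eta'}(x)$ is a singleton whenever $G_\eta(x)\neq\emptyset$.

A database $x$ is consistent iff $x\in G_\eta(x)$, and then $G_\eta(x)=\{x\}$. Hence $\eta$ and $\eta'$ have the same consistent databases.

**Example 3.** Let $\eta=\{a,b\supset -a\mid -b;\ \ b,c\supset -b\mid -c;\ \ a,c\supset -a\mid -c\}$. Reducing the heads to $-b$, $-c$, $-c$ gives a determinization, which keeps the alphabetically first atom of the database. Reducing them to $-b$, $-c$, $-a$ does not, since $\{a,b,c\}$ is left without a grounded repair.

**Coherent selections.** Property (G2) links the choices made for different databases.

**Definition 4.** A *selection* for $\eta$ assigns some $\rho(x)\in G_\eta(x)$ to each $x$ with $G_\eta(x)\ne\emptyset$. It is *coherent* if $\rho(z)=\rho(x)$ whenever $z\in[x,\rho(x)]$.

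**Lemma 5.** *A selection is computed by some determinization iff it is coherent. In that case, $2^{|\mathit{At}|}$ rules suffice.*

Coherence can fail even if every database can be repaired.

**Example 6.** Let $\eta$ consist of the rules
$$\neg a,\neg b,\neg p\supset +a\qquad \neg a,\neg b,\neg q\supset +b\qquad a,q\supset -q\qquad b,p\supset -p.$$
Databases containing $a$ or $b$ are repaired by the last two rules, and $\{p,q\}$ is consistent. For the others,
$$G_\eta(\emptyset)=\{\{a\},\{b\}\},\qquad G_\eta(\{p\})=\{\{b\}\},\qquad G_\eta(\{q\})=\{\{a\}\}.$$
The empty database lies in both $[\{p\},\{b\}]$ and $[\{q\},\{a\}]$, so neither of its repairs can be discarded. Thus $\eta$ has no determinization.

**Complexity.** Dependencies of this kind can connect exponentially many databases, and they can express an arbitrary satisfiability problem.

**Theorem 7.** *Deciding whether a propositional set of AICs has a determinization is NEXP-complete. This holds even if bodies have at most nine literals and every database has between one and six grounded repairs.*

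In the reduction, some databases name variables of an exponentially large formula, and their repairs are truth values. Others name clauses, and their repairs are positions in the clause. A database that names both is repaired by erasing one of the two names, and coherence makes it agree with the choice for the name that remains.

## 4 Neutral Constraints

Example 6 depends on preferences between actions. We now consider sets whose only instruction is that certain atoms must not be changed, as when some tables are read-only.

**Definition 8.** A set $\eta$ is *neutral* if $\mathit{At}$ can be split into *updatable* and *protected* atoms so that each head consists of all the actions that falsify a body literal over an updatable atom.

With no protected atoms, this is the usual reading of ordinary integrity constraints as AICs.

**Lemma 9.** *If $\eta$ is neutral, then $G_\eta(x)$ consists of the repairs of $x$ that change no protected atom.*

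**An upper bound.** Following [2], a *conflict* is a minimal term that no consistent database satisfies. Ordering the atoms, and changing the last atom of each conflict, removes all ambiguity.

**Lemma 10.** *A neutral set with $c$ conflicts has a determinization with at most $2c$ rules.*

There may be exponentially many conflicts, so we ask when anything substantially better is possible.

**The dichotomy.** The *shape* of a rule is the pair $(p,q)$ of the numbers of positive and negative literals in its body. The *dual* of a set $\Sigma$ of shapes is $\{(q,p)\mid(p,q)\in\Sigma\}$. Let $\Sigma_0=\{(p,0)\mid p\ge1\}\cup\{(0,1)\}$.

**Definition 11.** A set $\Sigma$ of shapes is *tame* if it or its dual satisfies one of these conditions:

- (a) all its shapes have $p+q\le2$;
- (b) it is a subset of $\Sigma_0$;
- (c) it is a finite subset of $\Sigma_0\cup\{(1,1)\}$.

**Theorem 12.** *Let $\Sigma$ be any set of shapes, finite or infinite.*

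1. *If $\Sigma$ is tame, every neutral set of size $n$ with shapes in $\Sigma$ has a determinization of size $n^{O(1)}$.*
2. *Otherwise, there are neutral sets with shapes in $\Sigma$, of arbitrarily large size $n$, all of whose determinizations have $n^{\Omega(\log n)}$ rules.*

*The implicit constants depend only on $\Sigma$.*

The second part follows from the results of the next section.

## 5 Lower Bounds

Suppose that a violation can be repaired in two ways, each of which may be blocked by the protected data. A determinization must keep one way when the other is blocked, and discard one when both are available. Its rules must therefore be able to detect, in some form, that an alternative is available.

**Forks.** The following notion describes this situation.

**Definition 13.** A *fork of order $d$* for $\eta$ consists of a database $x_0$ and, for each *side* $i\in\{1,2\}$:

- a set $P_i$ of atoms, with $x_0,P_1,P_2$ pairwise disjoint;
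- a family of subsets of $P_i$, called *configurations*, each either *open* or *blocked*, with at least one open;
- for each open configuration $\omega$, a set $D_i(\omega)$ of at most $d$ atoms outside $P_1\cup P_2$.

For all configurations $\omega_1,\omega_2$ of the two sides and $x=x_0\cup\omega_1\cup\omega_2$, we require
$$G_\eta(x)=\{x\triangle D_i(\omega_i)\mid \omega_i\text{ is open}\},$$
with $D_1(\omega_1)\ne D_2(\omega_2)$ if both are open.

By (1), a repair is discarded as soon as one intermediate database lacks an action towards it. There are at most $2^d$ intermediate databases, so one of them must do this job for many configurations.

**Lemma 14.** *Let $\eta'$ be a determinization of a neutral set $\eta$ with a fork of order $d$. For some side $i$, there is a DNF $\varphi$ over $P_i$ that is true on all blocked configurations and false on a fraction at least $2^{-d-1}$ of the open ones.*

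*Moreover, $\varphi$ arises from a disjunction of bodies of $\eta'$ by fixing the atoms outside $P_i$, where the protected atoms outside $P_1\cup P_2$ take their values from $x_0$.*

A *padding* of a neutral set is obtained by adding literals to its bodies, each over a new protected atom. The next two theorems also cover paddings, which lets us adjust shapes.

**Horn constraints.** For $w\ge1$, $k\geq2$ and $h\ge0$, take two forests, each consisting of $w$ complete $k$-ary trees of height $h$. Their nodes are the updatable atoms, and each leaf $c$ has two protected atoms $b_c,b'_c$. Let $\eta_{w,k,h}$ be the neutral set with the following bodies:

- $r_1,\dots,r_{2w}$, listing all the roots;
- $a_1,\dots,a_k,\neg c$, for each inner node $c$ with children $a_1,\dots,a_k$;
- $b_c,\neg c$ and $b'_c,\neg c$, for each leaf $c$.

**Theorem 15.** *Every determinization of $\eta_{w,k,h}$, or of a padding of it, has at least*
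$$2^{\,wk^h/2^{h+3}\,-\,h\,-\,3}$$
*rules. In particular, neutral Horn sets of size $n$ can require:*

1. *$2^{\Omega(n)}$ rules, with one denial and all other rules of shape $(1,1)$;*
2. *$2^{\Omega(n^{1-1/\log_2k})}$ rules, with at most $k+1$ literals per body, for each fixed $k\ge3$.*

By Lemmas 5 and 10, the first bound is optimal up to the constant in the exponent.

**Reachability.** For $k=2$ this argument gives nothing, because there are as many intermediate databases as leaves. Bodies with three literals need a different construction.

Over a domain with $n$ elements, let $\pi_n$ consist of the instances, with $u\neq v$, of
$$\begin{aligned}E(u,v),A(u),\neg A(v)&\supset -A(u)\mid +A(v)\\ \mathit{In}(u),\neg A(u)&\supset +A(u)\\ \mathit{Out}(u),A(u)&\supset -A(u).\end{aligned}$$
One can read $A$ as an access right that is inherited along $E$, mandatory on $\mathit{In}$ and forbidden on $\mathit{Out}$. The set is neutral, with only $A$ updatable.

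We also need the neutral set $\pi'_n$, with $A$ and $B$ updatable, whose bodies are
$$E(u,v),A(u),B(v)\qquad \mathit{In}(u),B(u)\qquad \mathit{Out}(u),A(u)\qquad \neg A(u),\neg B(u).$$

**Theorem 16.** *Every determinization of $\pi_n$ or $\pi'_n$, or of a padding of either, has $n^{\Omega(\log n)}$ rules.*

A finite set of first-order rules has only polynomially many ground instances, and evaluating built-in predicates only simplifies or removes them. Together with Lemma 10, this gives the following.

**Corollary 17.** *Each $\pi_n$ has a determinization. However, no finite set of first-order AICs over the same database relations determinizes $\pi_n$ for every $n$, even if it may use constants, a linear order, or any other built-in predicates on the domain.*

The number of conflicts does not explain these bounds.

**Example 18.** Remove the third rule from $\pi_n$. Every simple path $u_0,\dots,u_j$ still gives a conflict
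$$\mathit{In}(u_0),E(u_0,u_1),\dots,E(u_{j-1},u_j),\neg A(u_j),$$
so there are exponentially many. Yet dropping the action $-A(u)$ now yields a determinization: the only grounded repair adds to $A$ everything reachable from $A$ or $\mathit{In}$.

## 6 Conclusions and Future Work

We have studied whether the choice among grounded repairs can be made by the constraints themselves, without new atoms. In general it cannot, and recognizing the propositional sets for which it can is NEXP-complete. For neutral sets it always can, and we determined exactly which sets of shapes allow this at polynomial cost.

Two questions remain open. The first is whether determinization can have superpolynomial cost for neutral sets without protected atoms. Our argument does not apply there, since a blocked repair can be unblocked by changing more data. The second is whether the bound for three-literal bodies can be raised from quasi-polynomial to $2^{n^{\Omega(1)}}$.

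## Appendix

The proofs follow the order of the text, except that Theorem 12 comes last.

**Proof (Lemma 1).** We recall the argument of [13]. Assign the variables in a uniformly random order. If one value of the current variable would complete a true term, take the other value and call the step *forced*; otherwise toss a coin.

Fix a falsifying assignment with at least $\lambda$ critical variables. Given the order, it is produced with probability $2^{F-N}$, where $F$ is the number of forced steps along it. For each critical variable, choose a term that its flip makes true. The variable is forced if it comes last in that term, which has probability at least $1/m$. By convexity, the assignment is produced with probability at least $2^{\lambda/m-N}$, and these probabilities add up to at most 1. ∎

**Proof (Lemma 5).** The selection computed by a determinization $\eta'$ is coherent by (G2) for $\eta'$.

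Conversely, let $\rho$ be coherent. For each inconsistent $x$, put in $\eta'$ one rule whose body is the complete description of $x$. Choose its head so that
$$H_{\eta'}(x)=\begin{cases}H_\eta(x)\cap(x\triangle\rho(x))&\text{if }G_\eta(x)\ne\emptyset,\\ H_\eta(x)&\text{otherwise.}\end{cases}$$
These sets are nonempty, by (1) in the first case. So $\eta$ and $\eta'$ have the same consistent databases, and $H_{\eta'}\subseteq H_\eta$ gives $G_{\eta'}\subseteq G_\eta$ pointwise.

If $z\in[x,\rho(x)]\setminus\{\rho(x)\}$, then $\rho(z)=\rho(x)$, so $H_{\eta'}(z)$ is a nonempty subset of $z\triangle\rho(x)$. Hence $\rho(x)\in G_{\eta'}(x)$.

Finally, we show by induction on $|x\triangle y|$ that $y\in G_{\eta'}(x)$ implies $y=\rho(x)$. If $x=y$, then $x$ is consistent and $\rho(x)=x$. Otherwise, take $a\in H_{\eta'}(x)\cap(x\triangle y)$. The database $x'=x\triangle\{a\}$ lies in both $[x,y]$ and $[x,\rho(x)]$. By (G2), the induction hypothesis and coherence, $y=\rho(x')=\rho(x)$. ∎

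**Proof (Theorem 7).** For membership, guess the table of a selection, check it and its coherence in exponential time, and apply Lemma 5.

For hardness we reduce from Succinct 3SAT, which is NEXP-complete [12]. An instance is a circuit that maps each $v\in\{0,1\}^n$ to the three literals of clause $v$, where variables have names $u\in\{0,1\}^n$. The question is whether these clauses are jointly satisfiable.

*Atoms.* Let $L=\{l_{i,b}\}$ and $R=\{r_{i,b}\}$, for $1\le i\le n$ and $b\in\{0,1\}$. Names are encoded by $L_u=\{l_{i,u_i}\mid i\le n\}$ and $R_v=\{r_{i,v_i}\mid i\le n\}$. Distinct codes are incomparable under inclusion.

We also use an atom $e$ and five *value atoms* $K=\{t_0,t_1,s_1,s_2,s_3\}$. Put $M(t_b)=L$ and $M(s_j)=R$. Define $K_{uv}\subseteq K$ as follows:

- $t_b\in K_{uv}$ iff giving $u$ the value $b$ makes a literal of clause $v$ true;
- $s_j\in K_{uv}$ iff the $j$-th literal of clause $v$ is not over $u$.

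This set is never empty. Build a circuit of polynomial size and fan-in two that, on input $(u,v)$, has for each $k\in K$ an output gate $o_k$ expressing $k\notin K_{uv}$. Its gates form a further set $W$ of atoms.

Let $\theta$ be the 3-CNF over $L\cup R\cup W$ stating that the $L$-part and the $R$-part are codes and that all gates are evaluated correctly. It has exactly one model $x_{uv}\subseteq L\cup R\cup W$ for each pair $(u,v)$.

*Rules.* Let $N$ abbreviate $\neg e,\neg t_0,\neg t_1,\neg s_1,\neg s_2,\neg s_3$. For a clause $\gamma$, let $\bar\gamma$ be the term that negates it. The set $\eta$ consists of:

- (i) $N,\neg o_k\supset +k$, for $k\in K$;
- (ii) $N,\bar\gamma\supset +e$, for each clause $\gamma$ of $\theta$;
- (iii) $\neg e,k,a\supset -a\mid +e$, for $k\in K$ and each atom $a\notin M(k)\cup\{k,e\}$.

Bodies have at most nine literals.

*Grounded repairs.* A database disjoint from $K\cup\{e\}$ is inconsistent: (i) applies if it is some $x_{uv}$, and (ii) applies otherwise. In view of (iii), the consistent databases are those containing $e$ and those of the form $Y\cup\{k\}$ with $k\in K$ and $Y\subseteq M(k)$. By minimality, every repair of an inconsistent $x$ is therefore $x\cup\{e\}$ or one of the five databases
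$$x^k=(x\cap M(k))\cup\{k\}.$$
If $x$ is inconsistent and is not any $x_{uv}$, then $x\cup\{e\}\in G_\eta(x)$ by (ii) or (iii). For $x=x_{uv}$ we claim that
$$G_\eta(x)=\{x^k\mid k\in K_{uv}\}.\tag{2}$$
Since $H_\eta(x)=K_{uv}$, taking $z=x$ in (1) excludes the other candidates. Now let $k\in K_{uv}$ and $z\in[x,x^k]\setminus\{x^k\}$. If $k\notin z$, then $z\subseteq x$, so (i) offers $+k$. If $k\in z$, then $z$ contains an atom outside $M(k)\cup\{k,e\}$, and (iii) offers its removal. This proves (2). In particular, every database has between one and six grounded repairs.

*From a coherent selection to an assignment.* Let $\rho$ be coherent. Give $u$ the value $b$ if $\rho(L_u)=L_u\cup\{t_b\}$, and any value if there is no such $b$.

Consider a clause $v$. Let $j$ be such that $\rho(R_v)=R_v\cup\{s_j\}$, or $j=1$ if there is none. Let $u$ be the variable of the $j$-th literal, so that $s_j\notin K_{uv}$. By (2), $\rho(x_{uv})=x_{uv}^k$ for some $k\in K_{uv}$.

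If $k=s_{j'}$, then $R_v\in[x_{uv},x_{uv}^k]$, and coherence gives $j'=j$, which is impossible. So $k=t_b$ for some $b$. Then $L_u\in[x_{uv},x_{uv}^k]$, and coherence shows that $u$ has value $b$. As $t_b\in K_{uv}$, the clause is satisfied.

*From an assignment to a coherent selection.* Suppose that the values $b(u)$ satisfy the formula, and let $j(v)$ be the position of a true literal in clause $v$. For each pair $(u,v)$, the set $K_{uv}$ contains $t_{b(u)}$ or $s_{j(v)}$. So we can choose $y_{uv}\in G_\eta(x_{uv})$ to be either $L_u\cup\{t_{b(u)}\}$ (*left type*) or $R_v\cup\{s_{j(v)}\}$ (*right type*). Put $I_{uv}=[x_{uv},y_{uv}]$.

Suppose that $I_{uv}$ meets $I_{u'v'}$. If both have left type, then $u=u'$. If both have right type, then $v=v'$. If the first has left type and the second right type, then $L_u\subseteq L_{u'}$ and $R_{v'}\subseteq R_v$; this gives $(u,v)=(u',v')$, which is impossible as the types differ. Hence $y_{uv}=y_{u'v'}$ whenever the intervals meet.

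We can therefore set $\rho(z)=y_{uv}$ for $z\in I_{uv}$. Outside these intervals, set $\rho(z)=z$ if $z$ is consistent, and $\rho(z)=z\cup\{e\}$ otherwise. This is a selection, by (G2) and because each $x_{uv}$ lies in an interval. It is coherent, because $[z,y_{uv}]\subseteq I_{uv}$ for $z\in I_{uv}$, and all other selected repairs change at most one atom. Lemma 5 completes the reduction. ∎

**Proof (Lemma 9).** A grounded repair is a repair by (G1), and changes no protected atom by (G3).

Conversely, let $y$ be a repair of $x$ that changes no protected atom, and let $z\in[x,y]\setminus\{y\}$. Some body is true at $z$. It is false at $y$, so it mentions an atom of $z\triangle y$. That atom is updatable, and hence occurs in the head. Thus (1) holds. ∎

**Proof (Lemma 10).** We may assume $\eta\ne\emptyset$. Fix an updatable atom $a_0$, and order the atoms with the protected ones first. For each conflict $t$, add to $\eta'$:

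- the rule with body $t$ that changes the last atom of $t$, if $t$ mentions an updatable atom;
- the rules $t,a_0\supset -a_0$ and $t,\neg a_0\supset +a_0$, otherwise.

A database is inconsistent iff it satisfies a conflict, so $\eta$ and $\eta'$ have the same consistent databases. Only updatable atoms occur in the heads of $\eta'$. Hence (G1), (G3) and Lemma 9 give $G_{\eta'}(x)\subseteq G_\eta(x)$.

Suppose that $G_\eta(x)\ne\emptyset$. Build $y$ atom by atom. Keep the value in $x$ whenever some consistent database has this value and agrees with the earlier choices, and take the opposite value otherwise. Then $y$ is consistent and agrees with $x$ on the protected atoms.

Let $z\in[x,y]\setminus\{y\}$, and let $a$ be the first atom of $z\triangle y$. It is updatable, and $z$ agrees with $y$ before $a$ and with $x$ at $a$. By the choice of $y$, the literals of $z$ up to $a$ include a conflict. This conflict mentions $a$, since $y$ is consistent. So $a\in H_{\eta'}(z)$, and $y\in G_{\eta'}(x)$.

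Suppose that also $y'\in G_{\eta'}(x)$ with $y'\ne y$, and let $a$ be the first atom of $y\triangle y'$. If $y'$ agreed with $x$ at $a$, so would $y$; hence $a\in x\triangle y'$. By (G3), a rule that changes $a$ is applicable at $y'\triangle\{a\}$. Its conflict mentions only atoms up to $a$, and on those $y'\triangle\{a\}$ agrees with $y$. So $y$ satisfies a conflict, a contradiction. ∎

**Proof (Lemma 14).** For each pair of open configurations, one of the two grounded repairs of $x=x_0\cup\omega_1\cup\omega_2$ is missing from $G_{\eta'}(x)$. By symmetry, assume that $x\triangle D_1(\omega_1)$ is missing for at least half of the pairs. Fix an open $\omega_1$ for which it is missing for at least half of the open $\omega_2$, and put $D=D_1(\omega_1)$.

For each such $\omega_2$, the database $y=x\triangle D$ is consistent but not in $G_{\eta'}(x)$. By (1), there is a nonempty $Z\subseteq D$ with $H_{\eta'}(y\triangle Z)\cap Z=\emptyset$. Since $|D|\le d$, a single $Z$ works for a fraction at least $2^{-d-1}$ of all open $\omega_2$. Fix it and put $z_0=(x_0\cup\omega_1)\triangle D\triangle Z$, so that $y\triangle Z=z_0\cup\omega_2$.

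Take the disjunction of the bodies of those rules of $\eta'$ whose head mentions an atom of $Z$. Obtain $\varphi$ by fixing the atoms outside $P_2$ as in $z_0$. Then $\varphi(\omega_2)$ is true iff $H_{\eta'}(z_0\cup\omega_2)$ meets $Z$. So $\varphi$ is false on the required fraction of open configurations.

If $\omega_2$ is blocked, then $x\triangle D$ is the only element of $G_\eta(x)$. It therefore belongs to $G_{\eta'}(x)$, and $\varphi(\omega_2)$ is true by (1).

Finally, $D$ has no protected atom, by Lemma 9. Hence $z_0$ and $x_0$ agree on the protected atoms outside $P_1\cup P_2$. ∎

In the next two proofs, paddings are handled by extending $x_0$ so that all added literals are true. By Lemma 9 the fork remains a fork, and nothing else changes.

**Proof (Theorem 15).** Each forest has $\ell=wk^h$ leaves. Let $x_0$ contain all nodes, and let $P_i$ contain the protected atoms of forest $i$. A blocked configuration contains exactly one of $b_c,b'_c$ for each leaf $c$. An open configuration does the same, except that it contains neither for one leaf. In that case, $D_i(\omega)$ is the set of the $h+1$ nodes on the path from a root to that leaf.

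To reach consistency without changing protected atoms, one must remove a root, a child of each removed inner node, and no leaf $c$ for which $b_c$ or $b'_c$ holds. So one must remove $D_i(\omega_i)$ for some open $\omega_i$, and removing exactly this set suffices. By Lemma 9, we have a fork of order $h+1$.

Given a determinization with $s$ rules, Lemma 14 yields a DNF $\varphi$ with at most $s$ terms. It is true on all blocked configurations of one side, and false on a fraction at least $\delta=2^{-h-2}$ of the open ones.

View the blocked configurations as the vertices of the $\ell$-cube. An open configuration corresponds to the edge joining its two blocked supersets. Mark the edges on which $\varphi$ is false. The average number of marked edges at a vertex is at least $\delta\ell$, and no vertex has more than $\ell$. So a fraction at least $\delta/2$ of the vertices have at least $\delta\ell/2$ marked edges.

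Consider a term of $\varphi$ that is true at such a vertex. For each marked edge there, removing one atom from the configuration makes the term false, so the term contains that atom. The term is therefore true on a fraction at most $2^{-\delta\ell/2}$ of the vertices. It follows that
$$s\ge(\delta/2)\,2^{\delta\ell/2},$$
which is the stated bound.

For part 1, take $h=0$, so that the size is $\Theta(w)$. For part 2, take $w=1$, so that the size is $\Theta(k^h)$, and note that $(k/2)^h=(k^h)^{1-1/\log_2k}$. ∎

**Proof (Theorem 16).** Let $m$ be the largest integer such that $Q=8^m$ satisfies $2Q^3\le n$. Then $m=\Theta(\log n)$. Suppose that a determinization $\eta'$ has fewer than $(Q/4)^m/8$ rules. We derive a contradiction for large $m$, which proves the theorem.

Choose disjoint sets $V_1,V_2$ of $Q^3$ domain elements each, called vertices. For distinct $u,v\in V_i$, the *link from $u$ to $v$* is the atom $E(v,u)$ if $i=1$, and $E(u,v)$ if $i=2$. A body *sees* $v$ if it contains a literal, positive or negative, over a link to $v$.

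*Step 1: a random restriction.* Treat each side separately. Independently declare each vertex *live* with probability $1/Q$, and *dead* otherwise. Give each link to a dead vertex an independent uniform truth value. A body *survives* on this side if it is compatible with these values.

If a body sees $v$, the probability that $v$ is live or that all the body's literals over links to $v$ are satisfied is at most $1/Q+1/2\le3/4$. These events are independent for different $v$. So a body that sees $w$ vertices of $V_i$ survives and sees at least $m$ live ones with probability at most
$$\binom wm Q^{-m}(3/4)^{w-m}\ \le\ Q^{-m}\sum_{j\ge0}\binom{m+j}{m}(3/4)^j\ =\ 4\,(4/Q)^m.$$
The probability that this happens for some body of $\eta'$ is less than $1/2$. By Chebyshev's inequality, the probability of having fewer than $Q^2/2$ live vertices is at most $4/Q^2$.

We can therefore fix an outcome on each side $i$ such that $V_i$ has at least $(m+1)Q+1$ live vertices, and every body surviving on that side sees fewer than $m$ of them.

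*Step 2: a fork.* Among the live vertices of $V_i$, choose a root $r_i$ and further distinct vertices $(j,a)$, for $1\le j\le m+1$ and $a\in\mathbb Z_Q$. We say that $(j,a)$ lies in *layer* $j$. Let $P_i$ be the set of links between live vertices of $V_i$.

For $\sigma\in\mathbb Z_Q^m$ and $\tau\subseteq\mathbb Z_Q$, the configuration $(\sigma,\tau)$ consists of the links

- from $r_i$ to $(1,\sigma_1)$;
- from $(j-1,a)$ to $(j,a+\sigma_j)$, for $2\le j\le m$ and all $a$;
- from $(m,a)$ to $(m+1,a)$, for $a\in\tau$.

Its *path* consists of the $m+1$ vertices met by following these links from $r_i$ to layer $m$. The path ends at $(m,\hat\sigma)$, where $\hat\sigma=\sigma_1+\dots+\sigma_m$. The configuration is blocked if $\hat\sigma\in\tau$ and open otherwise, so exactly half of the configurations are open.

For open $\omega$, let $D_i(\omega)$ contain the atoms $A(v)$ with $v$ on the path. In the case of $\pi'_n$, it also contains the corresponding atoms $B(v)$. Let $x_0$ contain:

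- the links made true in Step 1, and $E(r_1,r_2)$;
- $\mathit{In}(v)$ for $v$ in layer $m+1$ of $V_1$, and $\mathit{Out}(v)$ for $v$ in layer $m+1$ of $V_2$;
- $A(v)$ for the live $v\in V_1$ and the dead $v\in V_2$;
- in the case of $\pi'_n$, $B(v)$ for every domain element $v$ with $A(v)\notin x_0$.

We check that this is a fork of order $2m+2$. Let $x=x_0\cup\omega_1\cup\omega_2$, and let $y$ be consistent and agree with $x$ on the protected atoms. For both $\pi_n$ and $\pi'_n$, the extension of $A$ in $y$ is closed under $E$, contains $\mathit{In}$ and avoids $\mathit{Out}$.

If $A(r_1)\in y$, then $A$ holds along the path of $\omega_2$, and for $\pi'_n$ the predicate $B$ fails there. So $\omega_2$ is open and $D_2(\omega_2)\subseteq x\triangle y$. If $A(r_1)\notin y$, then $A$ fails along the path of $\omega_1$, and for $\pi'_n$ the predicate $B$ holds there. So $\omega_1$ is open and $D_1(\omega_1)\subseteq x\triangle y$.

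Conversely, let $\omega_i$ be open and $y=x\triangle D_i(\omega_i)$. Let $C_1$ and $C_2$ be the sets of dead vertices of the two sides, with the path of $\omega_i$ added to $C_i$. Both sets are closed under the links true in $x$, and both avoid layer $m+1$. The extension of $A$ in $y$ is $(V_1\setminus C_1)\cup C_2$. It is thus closed under $E$ within each side, contains $\mathit{In}$ and avoids $\mathit{Out}$. It also respects $E(r_1,r_2)$, since $r_i\in C_i$. For $\pi'_n$, the extension of $B$ is its complement. So $y$ is consistent.

The sets $D_1(\omega_1)$ and $D_2(\omega_2)$ are nonempty and disjoint, so Lemma 9 now gives the fork condition.

*Step 3: counting.* Take the side and the DNF $\varphi$ given by Lemma 14. The links to dead vertices are fixed as in $x_0$, so only surviving bodies contribute terms to $\varphi$.

In a configuration, the links to layer $j\le m$ depend only on $\sigma_j$. The links to $(m+1,a)$ depend only on whether $a\in\tau$, and the other atoms of $P_i$ are always false. By Step 1, each term of $\varphi$, as a function of $(\sigma,\tau)$, therefore has two properties:

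- (α) it depends on fewer than $m$ of the $Q$ bits of $\tau$;
- (β) it is independent of at least one of $\sigma_1,\dots,\sigma_m$.

Measure sets of configurations by the uniform distribution. By Lemma 14, the set $U$ on which $\varphi$ is false has measure at least $\frac12\cdot2^{-2m-3}=2^{-2m-4}$. Call $a\in\mathbb Z_Q$ *critical* for $(\sigma,\tau)\in U$ if $\varphi(\sigma,\tau\triangle\{a\})$ is true.

Put $\lambda=m(2m+5)$. By (α), Lemma 1 applies for each fixed $\sigma$. So the members of $U$ with at least $\lambda$ critical elements have measure at most $2^{-2m-5}$. The remaining members form a set $U_0$ of measure at least $2^{-2m-5}$.

Each $(\sigma,\tau)\in U_0$ is open, so $(\sigma,\tau\triangle\{\hat\sigma\})$ is blocked and satisfies some term of $\varphi$. For $1\le j\le m$, let $U_j$ consist of the members of $U_0$ for which some such term is independent of $\sigma_j$. By (β), $U_0=U_1\cup\dots\cup U_m$.

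Fix $j$, and consider a *line*: $Q$ configurations that differ only in $\sigma_j$. Suppose that it contains some $(\sigma,\tau)\in U_j$. For every $(\sigma',\tau)\in U_j$ on this line, a term independent of $\sigma_j$ is true at $(\sigma',\tau\triangle\{\hat\sigma'\})$. That term is then also true at $(\sigma,\tau\triangle\{\hat\sigma'\})$, so $\hat\sigma'$ is critical for $(\sigma,\tau)$.

Different points of the line have different sums $\hat\sigma'$, and $(\sigma,\tau)$ has fewer than $\lambda$ critical elements. Hence every line contains fewer than $\lambda$ points of $U_j$, and $U_j$ has measure at most $\lambda/Q$. Summing over $j$ gives
$$2^{-2m-5}\ \le\ \frac{m\lambda}{Q}\ =\ \frac{m^2(2m+5)}{8^m},$$
which is false for large $m$. ∎

**Proof (Theorem 12).** Complementing all databases, while exchanging $a$ with $\neg a$ and $+a$ with $-a$, preserves neutrality and grounded repairs. So we may replace $\Sigma$ by its dual.

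*Part 1.* By Lemma 10, it suffices to bound the number of conflicts. These are the prime implicants of the disjunction of the bodies. By the consensus theorem [14], each arises from the bodies by repeatedly passing from terms $t\cup\{a\}$ and $t'\cup\{\neg a\}$ to the term $t\cup t'$.

In case (a), this step preserves having at most two literals, so there are $O(n^2)$ conflicts.

In case (b), the step can only delete from a denial an atom $a$ for which $\{\neg a\}$ is a body. A derived term that still contains such an atom is not minimal. So each body gives at most one conflict.

In case (c), let $k\ge2$ bound the number of literals in a body. The terms of shapes $(0,1)$, $(1,1)$ and $(p,0)$ with $0\le p\le k$ are closed under the step, since it either deletes a positive literal or replaces it by another. So there are $O(n^k)$ conflicts.

*Part 2.* Since $\Sigma$ is not tame, it has a shape with $p+q\ge3$.

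Suppose first that some such shape has $p,q\ge1$. Up to duality, $p\ge2$. The rules of $\pi_n$ have shapes $(2,1)$, $(1,1)$ and $(2,0)$, and all of them can be padded to $(p,q)$. The padded set has size $\Theta(n^2)$, so Theorem 16 gives the bound.

Otherwise, the only possible shape in $\Sigma$ with $p,q\ge1$ is $(1,1)$, and up to duality $(p,0)\in\Sigma$ for some $p\ge3$. If also $(0,q)\in\Sigma$ for some $q\ge2$, then each rule of $\pi'_n$ can be padded to $(p,0)$ or $(0,q)$, and Theorem 16 applies again.

In the remaining case, $\Sigma\subseteq\Sigma_0\cup\{(1,1)\}$. As (b) and (c) fail, $\Sigma$ contains $(1,1)$, and contains $(p,0)$ for arbitrarily large $p$. For each such $p$, take $\eta_{\lfloor p/2\rfloor,2,0}$, padding its denial by one literal if $p$ is odd. This set has size $\Theta(p)$, and by Theorem 15 its determinizations have $2^{\Omega(p)}$ rules. ∎
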